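# A Note on the Best Symmetrization Constants for Vectors with Independent Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y$ be i.i.d. random vectors in $\mathbb R^d$ with independent entries. Dong, Li and Li showed that the best distribution free constant in $\mathbb P(\|X+Y\|_p\le a)\le C\cdot\mathbb P(\|X-Y\|_p\le a)$ is $2^d$ for $p=\infty$. For finite $p$ their bound is also exponential in $d$, and we determine how far it can be lowered for such vectors. The best constant equals $2$ for $p=1$, lies between $d+1$ and $8d$ for $1<p\le2$, and is exponential in $d$ for each $p>2$. We find the asymptotic behavior of the exponential rate as $p\downarrow2$ and as $p\to\infty$. For unequal radii, and for the Alon–Yuster inequality, the best constant is the $d$-th power of a one-dimensional constant, up to a factor $8d$.

## 1 Introduction

A symmetrization inequality bounds a probability involving an arbitrary random variable by one involving a symmetric variable. Its usefulness in high dimension depends on the growth of the constant. For i.i.d. real random variables $U,V$, Siegmund-Schultze and von Weizsäcker (2007) proved
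$$\mathbb P(|U+V|\le a)<2\cdot\mathbb P(|U-V|\le a),\tag{1}$$
and Alon and Yuster (1995) proved that for $b>a>0$,
$$\mathbb P(|U-V|\le b)<(2\lceil b/a\rceil-1)\cdot\mathbb P(|U-V|\le a).\tag{2}$$
Both constants are optimal. Dong, Li and Li (2015) extended the two inequalities to Banach spaces, with covering numbers as constants. Li and Madiman (2019) replaced these by packing numbers, which are the best general bounds known to us.

For arbitrary vectors, the constant in (1) must be exponential in the dimension. Indeed, let $U,V$ be independent and uniform on the unit ball of a $d$-dimensional normed space. Arias-de-Reyna, Ball and Villa (1998) proved that $\rho:=\mathbb P(\|U-V\|\le1)\le(3/4)^{d/2}$. Fix $z$ with $\|z\|=2$, and let $X$ equal $z+U$ or $-z$ with odds $1:\sqrt\rho$. For an independent copy $Y$, the ratio of $\mathbb P(\|X+Y\|\le1)$ to $\mathbb P(\|X-Y\|\le1)$ is at least $\rho^{-1/2}\ge(4/3)^{d/4}$.

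The sharp multidimensional result of Dong, Li and Li, their Corollary 2, concerns vectors with independent entries. It treats the norm $\|\cdot\|_\infty$, for which all the probabilities factor. We keep this hypothesis and consider $\|\cdot\|_p$ with $p$ finite. For $r>0$, let $C_\pm(d,p,r)$ be the least $C$ such that
$$\mathbb P(\|X\pm Y\|_p\le ra)\le C\cdot\mathbb P(\|X-Y\|_p\le a)\tag{3}$$
for all $a>0$ and all i.i.d. $\mathbb R^d$-valued $X,Y$ with independent entries. Different entries may have different laws. Their result reads $C_+(d,\infty,r)=\lceil2r\rceil^d$ and $C_-(d,\infty,r)=(2\lceil r\rceil-1)^d$.

Put $f_p(x)=e^{-|x|^p}$ and define
$$\kappa_\pm(p,r):=\sup\frac{\mathbb Ef_p((U\pm V)/r)}{\mathbb Ef_p(U-V)},\qquad\kappa_p:=\kappa_+(p,1),\tag{4}$$
where the supremum is over all i.i.d. real $U,V$.

**Theorem 1.** *For $d\ge1$, $1\le p<\infty$ and $r>0$, we have*
$$\kappa_\pm(p,r)^d\le C_\pm(d,p,r)\le8d\cdot\kappa_\pm(p,r)^d.\tag{5}$$
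*If $p\le2$, then $\kappa_\pm(p,r)=\max(1,r)$. If $p>2$ and $r>1$, then $\kappa_\pm(p,r)>r$.*

Thus, for $r>1$, the volume ratio $r^d$ gives the correct exponential rate exactly when $p\le2$. For equal radii there are three regimes, and the middle one shows that the factor $8d$ in (5) has the best possible order.

**Theorem 2.** *For every $d\ge1$, we have*
$$C_+(d,1,1)=2,\tag{6}$$
$$d+1\le C_+(d,p,1)\le8d\qquad(1<p\le2),\tag{7}$$
$$\kappa_p^d\le C_+(d,p,1)\le8d\cdot\kappa_p^d,\quad\kappa_p>1\qquad(2<p<\infty).\tag{8}$$
*Moreover, if $1\le p<\infty$ and $1<r^p\le\big(1-(1-2^{-p})/d\big)^{-1}$, then*
$$C_-(d,p,r)=2d+1.\tag{9}$$

For $d=1$ and $r=2$, formula (9) is the constant $3$ in (2). We do not determine the exact constant in (7), nor a closed form for $\kappa_p$. The next theorem describes $\kappa_p$ at both ends of its range.

**Theorem 3.** *There are absolute constants $c,C>0$ such that for all sufficiently small $\delta>0$,*
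$$\frac{c\,\delta}{\log(1/\delta)}\le\kappa_{2+\delta}-1\le\frac{C\delta}{\log(1/\delta)}.\tag{10}$$
*As $p\to\infty$, we have*
$$\kappa_p=2-(2\log2+o(1))\,p\,2^{-p}.\tag{11}$$

Combining (8) and (10) locates the end of polynomial growth.

**Corollary 1.** *If $p_d>2$ and $p_d\to2$, then $C_+(d,p_d,1)=d^{O(1)}$ if and only if $p_d-2=O((\log d)^2/d)$.*

Finally, the growth in (7) disappears when the radius on the left is reduced by any fixed factor.

**Theorem 4.** *For $1<p\le2$, we have $\sup_dC_+(d,p,r)<\infty$ if and only if $r<1$.*

Comparing $U+V$ with $U-V$ through positive definite functions is a known method; see Buja, Logan, Reeds and Shepp (1994) and Lifshits, Schilling and Tyurin (2012), where the exponent $2$ is also critical for moments. Exponential tilting is the standard way to reverse Chernoff's bound; see Hahn and Klass (1997) and, for small deviations, Lifshits (1997). Shifted lattices serve as examples in the papers on (1) cited above. The main new tools here are Lemma 1, which uses (2) to reverse Chernoff's bound with a distribution free loss, and the coupling in Lemma 2.

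## 2 Proof of Theorem 1

Write $\hat f(\xi)=\int f(x)e^{i\xi x}dx$. Let $U,V$ be i.i.d. with characteristic function $\varphi$. If $f$ is even and continuous and $f,\hat f$ are integrable, as is the case for $f_p$, then
$$\mathbb Ef(U-V)=\frac1{2\pi}\int\hat f\,|\varphi|^2,\qquad\mathbb Ef(U+V)=\frac1{2\pi}\int\hat f\,\operatorname{Re}(\varphi^2).\tag{12}$$
In particular,
$$\mathbb Ef(U+V)-\mathbb Ef(U-V)=-\frac1\pi\int\hat f\,(\operatorname{Im}\varphi)^2.\tag{13}$$

### 2.1 Upper bounds

**Lemma 1.** *Let $X,Y$ be i.i.d. in $\mathbb R^d$ with independent entries, let $1\le p<\infty$, and put $S=\|X-Y\|_p^p$. For every $t>0$ there is $s\ge0$ such that*
$$e^{st}\,\mathbb Ee^{-sS}\le8d\cdot\mathbb P(S\le t).$$

*Proof.* If $\mathbb P(S\le t)\ge1/2$, take $s=0$. Otherwise consider the probability measure $dQ=e^{-sS}d\mathbb P/\mathbb Ee^{-sS}$. Since $X,Y$ are i.i.d., $\mathbb P(S\le t/2)>0$, so $Q(S\le t)\to1$ as $s\to\infty$. By continuity we can fix $s>0$ with $Q(S\le t)=1/2$.

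The variables $Z_i=|X_i-Y_i|^p$ remain independent under $Q$. Let $v_i$ be the conditional $Q$-variance of $1_{\{S\le t\}}$ given $(Z_j)_{j\ne i}$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
$$\tfrac14=\operatorname{Var}_Q1_{\{S\le t\}}\le\sum_{i=1}^d\mathbb E_Qv_i.\tag{14}$$
Fix $i$ and $(Z_j)_{j\ne i}$. Put $u=t-\sum_{j\ne i}Z_j$, $\tau=e^{-su}$ and $F(z)=\mathbb P(Z_i\le z)$. We claim that
$$v_i\le\frac{2\tau F(u)}{\mathbb Ee^{-sZ_i}}=2\,\mathbb E_Q\big[e^{s(S-t)}1_{\{S\le t\}}\,\big|\,(Z_j)_{j\ne i}\big].\tag{15}$$
The equality follows from the definition of $Q$. For $u<0$ both sides of the inequality vanish, and for $u=0$ it follows from $v_i\le Q(Z_i=0)$.

Let $u>0$, and put
$$\alpha=\int_{[0,u]}e^{-sz}dF(z),\qquad\beta=\int_{(u,\infty)}e^{-sz}dF(z).$$
Then $\alpha+\beta=\mathbb Ee^{-sZ_i}$, $v_i=\alpha\beta/(\alpha+\beta)^2$ and $\alpha\le F(u)$. Since $p\ge1$, inequality (2) gives $F(z)-F(u)\le2kF(u)$ for $ku<z\le(k+1)u$, $k\ge1$. Hence
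$$\beta=\int_u^\infty se^{-sz}(F(z)-F(u))\,dz\le2F(u)\sum_{k\ge1}k(\tau^k-\tau^{k+1})=\frac{2\tau}{1-\tau}F(u).$$
The quantity $\alpha\beta/(\alpha+\beta)$ increases in each variable, so it is at most $2\tau F(u)/(1+\tau)$. This proves (15).

From (14) and (15) we obtain $\frac14\le2d\,e^{-st}\,\mathbb P(S\le t)/\mathbb Ee^{-sS}$. ∎

Take $t=a^p$, and $s$ from Lemma 1. Markov's inequality, and (4) applied to $s^{1/p}X_i$ and $s^{1/p}Y_i$, give
$$\mathbb P(\|X\pm Y\|_p\le ra)\le e^{st}\prod_{i=1}^d\mathbb Ee^{-s|X_i\pm Y_i|^p/r^p}\le\kappa_\pm(p,r)^d\,e^{st}\,\mathbb Ee^{-sS}.$$
The upper bound in (5) follows.

For $p\le2$, the function $f_p$ is a mixture of the functions $e^{-\lambda x^2}$, $\lambda>0$, by Bernstein's theorem. So $\hat f_p$ is nonnegative and decreasing in $|\xi|$. If $r\ge1$, the transform of $f_p(\cdot/r)$ satisfies $0\le r\hat f_p(r\xi)\le r\hat f_p(\xi)$, and (12) gives $\kappa_\pm(p,r)\le r$. Monotonicity in $r$ then gives $\kappa_\pm(p,r)\le1$ for $r\le1$.

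### 2.2 Examples

Let the entries of $X$ be independent copies of $U$. Put $a=t^{1/p}$ in (3) and integrate against $e^{-t}dt$ over $(0,\infty)$. This gives
$$\big(\mathbb Ef_p((U\pm V)/r)\big)^d\le C\cdot\big(\mathbb Ef_p(U-V)\big)^d,$$
and hence the lower bound in (5).

The choice $U=0$ shows that $\kappa_\pm(p,r)\ge1$. Next, let $w(x)=(1-\cos x)/(\pi x^2)$ be the Fejér density. The density $Lw(Lx)$ has characteristic function $\Lambda(\xi)=(1-|\xi|/L)_+$. Letting $L\to0$ in (12) shows that $\kappa_\pm(p,r)\ge r$. This completes the case $p\le2$.

For $p>2$, the function $\hat f_p$ takes a negative value. Otherwise $f_p$ would be a nonconstant characteristic function with $f_p''(0)=0$. Since $\hat f_p$ is even, continuous and vanishes at infinity, it has a largest minimum point $\lambda>0$. For $L\le\lambda/2$, the density $Lw(Lx)(1+\cos\lambda x)$ has characteristic function
$$\Lambda(\xi)+\tfrac12\Lambda(\xi-\lambda)+\tfrac12\Lambda(\xi+\lambda).$$
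Letting $L\to0$ in (12), we get for $r>1$
$$\kappa_\pm(p,r)\ge r\cdot\frac{\hat f_p(0)+\frac12\hat f_p(r\lambda)}{\hat f_p(0)+\frac12\hat f_p(\lambda)}>r.$$
Theorem 1 is proved. ∎

## 3 Proof of Theorem 2

### 3.1 A coupling

Call a law on $\mathbb R$ *generic* if it is uniform on a set $\{x_1,\dots,x_n\}$ for which the $2n$ numbers $\pm x_j$ are distinct. Generic laws are weakly dense among all laws.

**Lemma 2.** *Let $U,V$ be i.i.d. with a generic law. There are random variables $0\le A\le B\le M$ and $D\ge0$, and a uniform random sign $\varepsilon$ independent of them, such that*
$$|U+V|\overset{\rm law}=M+\varepsilon A+D,\qquad|U-V|\overset{\rm law}=M+\varepsilon B.$$

*Proof.* Color the points $x_j$ red and the points $-x_j$ blue. There are $2n^2$ ordered pairs of points of equal color, with repetition allowed, and $2n^2$ ordered pairs of different colors. The distance in a uniformly chosen pair of the first kind has the law of $|U-V|$. For the second kind it has the law of $|U+V|$.

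Let $W(x)$ be the number of red points in $(-\infty,x]$ minus the number of blue points there. At each colored point $W$ jumps across one number in $\mathbb Z+\frac12$, which we call the *level* of the point. The finite endpoints of the components of $\{W>h\}$ are exactly the points of level $h$, each occurring once. Left endpoints are red and right endpoints are blue. The same holds for $\{W<h\}$ with the colors exchanged.

Consider an ordered pair $(h,h')$ of levels that occur.

- If $h\ge h'$, let $I$ run through the components of $\{W>h\}$, and $J$ through those of $\{W<h'\}$.
- If $h<h'$, let $I$ run through the components of $\{W<h\}$, and $J$ through those of $\{W>h'\}$.

As $(h,h')$ varies, the *blocks* $\partial I\times\partial J$ partition the $4n^2$ ordered pairs of colored points.

In either case, $W$ takes no common value on $I$ and $J$. So these intervals are disjoint. At most one of them is unbounded, because $W=0$ near $\pm\infty$. The two endpoints that face each other have the same color, and the remaining endpoints have the other color. Let $g\ge0$ be the distance between $I$ and $J$.

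If both intervals are bounded, with lengths $\alpha,\beta$, the block has two pairs of equal color, at distances $g$ and $g+\alpha+\beta$. Its two pairs of different colors are at distances $g+\alpha$ and $g+\beta$. We put
$$A=\frac{|\alpha-\beta|}2,\qquad B=\frac{\alpha+\beta}2,\qquad M=g+B,\qquad D=0.$$
If only one interval is bounded, with length $\alpha$, the block has one pair of equal color, at distance $g$, and one pair of different colors, at distance $g+\alpha$. We put $A=B=0$, $M=g$ and $D=\alpha$.

In every block, exactly half of the pairs are of each kind. Choosing a block with probability proportional to its size therefore gives the required variables. ∎

### 3.2 Upper bounds

We use the one-sided form of Kahane's contraction principle; compare Ledoux and Talagrand (1991, Theorem 4.4). For independent uniform signs $\varepsilon_i$, numbers $0\le A_i\le B_i$ and $u\in\mathbb R$,
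$$\mathbb P\Big(\sum_i\varepsilon_iA_i\ge u\Big)\le2\cdot\mathbb P\Big(\sum_i\varepsilon_iB_i\ge u\Big).\tag{16}$$
We recall the proof. For $u\le0$ the right side is at least $1$. For $u>0$, write $A_i=\lambda_iB_i$ and reorder so that $1\ge\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$. With $T_k=\sum_{i\le k}\varepsilon_iB_i$, we have
$$\sum_i\varepsilon_iA_i=\sum_k(\lambda_k-\lambda_{k+1})T_k\le\max(0,T_1,\dots,T_d).$$
Now Lévy's inequality $\mathbb P(\max_kT_k\ge u)\le2\,\mathbb P(T_d\ge u)$ gives (16).

Suppose that the entries of $X$ have generic laws, and apply Lemma 2 independently in each coordinate. Condition on all $(A_i,B_i,M_i,D_i)$, and use (16) with the signs $-\varepsilon_i$ and $u=\sum_iM_i-a$. We get
$$\mathbb P(\|X+Y\|_1\le a)\le\mathbb P\Big(\sum_i(M_i+\varepsilon_iA_i)\le a\Big)\le2\cdot\mathbb P(\|X-Y\|_1\le a).$$
For general entries, approximation and the portmanteau theorem give $\mathbb P(\|X+Y\|_1<a')\le2\,\mathbb P(\|X-Y\|_1\le a')$ for all $a'>0$. Letting $a'\downarrow a$ proves the upper bound in (6).

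The upper bound in (7) and the two bounds on $C_+$ in (8) are cases of Theorem 1.

For (9), take $a=1$ and use the notation $S=\sum_iZ_i$ of Lemma 1. Put $u_i=1-\sum_{j\ne i}Z_j$. If $1<S\le r^p$ and $Z_i$ is a largest summand, then
$$S-(1-2^{-p})Z_i\le r^p\big(1-(1-2^{-p})/d\big)\le1,$$
so $u_i<Z_i\le2^pu_i$. Since $u_i$ is independent of $Z_i$, inequality (2) with $b=2a$ gives
$$\mathbb P(u_i<Z_i\le2^pu_i)\le2\cdot\mathbb P(Z_i\le u_i)=2\cdot\mathbb P(S\le1).$$
Summing over $i$, we get $\mathbb P(S\le r^p)\le(2d+1)\cdot\mathbb P(S\le1)$.

### 3.3 Examples

The lower bound in (6) follows from the optimality of (1), by taking all entries but one to be zero.

Let $K,K'$ be independent and uniform on $\{-n,\dots,n\}^d$. For each $k\in\mathbb Z^d$,
$$\frac{\mathbb P(K\pm K'=k)}{\mathbb P(K=K')}=\prod_{i=1}^d\Big(1-\frac{|k_i|}{2n+1}\Big)_+\ \uparrow\ 1\qquad(n\to\infty).\tag{17}$$
Take $X=K$, $Y=K'$ and $a=1/r<1$. The right event in (3) is $\{K=K'\}$. The left event, with the minus sign, occurs whenever $K-K'\in\{0,\pm e_1,\dots,\pm e_d\}$. This proves the lower bound in (9).

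For $p>1$, we can choose $0<z\le1/2$ so small that
$$a^p:=(1-z)^p+(d-1)z^p<1.$$
The closed $\ell_p$ ball of radius $a$ centered at $(z,\dots,z)$ contains $0,e_1,\dots,e_d$. Put $X=K-\frac12(z,\dots,z)$ and $Y=K'-\frac12(z,\dots,z)$. Then $\|X+Y\|_p\le a$ whenever $K+K'$ is one of these $d+1$ points, while $\|X-Y\|_p\le a$ only when $K=K'$. By (17), the lower bound in (7) follows.

It remains to show that $\kappa_p>1$ for $p>2$. For $\lambda\ge2L>0$, let $U$ have the density $Lw(Lx)(1+\sin\lambda x)$. Then
$$\operatorname{Im}\varphi(\xi)=\tfrac12\big(\Lambda(\xi-\lambda)-\Lambda(\xi+\lambda)\big).$$
Since $\int\Lambda^2=2L/3$ and $\mathbb Ef_p(U-V)\le1$, formula (13) shows that for $\gamma>0$,
$$\hat f_p\le-\gamma\ \text{ on }[\lambda-L,\lambda+L]\quad\Longrightarrow\quad\kappa_p\ge1+\frac{\gamma L}{3\pi}.\tag{18}$$
Such $\lambda,L,\gamma$ exist because $\hat f_p$ is continuous and takes a negative value. Theorem 2 is proved. ∎

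## 4 Proof of Theorem 3

### 4.1 Exponents close to 2

In this subsection all constants are absolute.

**Lemma 3.** *For $p=2+\delta$, $0<\delta\le1/2$ and $\xi\ge1$, we have*
$$\hat f_p(\xi)=\sqrt\pi\,e^{-\xi^2/4}-2\Gamma(p+1)\sin(\pi\delta/2)\,\xi^{-p-1}+O(\delta\xi^{-4}).$$

*Proof.* For $2\le q\le5/2$, put $g_q(x)=|x|^q(1+|x|)e^{-|x|}$. Then
$$\partial_q(f_q+g_q)(x)=|x|^q\log|x|\cdot\big((1+|x|)e^{-|x|}-e^{-|x|^q}\big).$$
For $0\le j\le4$, the $j$-th derivative of this function in $x$ is $O(|x|^{4-j}\log(1/|x|))$ near $0$ and decays exponentially at infinity, uniformly in $q$. Four integrations by parts give $\partial_q(\hat f_q+\hat g_q)(\xi)=O(\xi^{-4})$.

Direct integration, followed by Taylor's formula for $y\mapsto(y+i\xi)^{-q-1}$ at $y=1$, gives
$$\begin{aligned}\hat g_q(\xi)&=2\Gamma(q+1)\operatorname{Re}\big[(1+i\xi)^{-q-1}+(q+1)(1+i\xi)^{-q-2}\big]\\&=m_q(\xi)-2\Gamma(q+3)\operatorname{Re}\int_0^1y\,(y+i\xi)^{-q-3}\,dy,\end{aligned}$$
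where
$$m_q(\xi)=2\Gamma(q+1)\operatorname{Re}(i\xi)^{-q-1}=2\Gamma(q+1)\sin\frac{\pi(q-2)}2\;\xi^{-q-1}.$$
The $q$-derivative of the term with the integral is $O(\xi^{-5}(1+\log\xi))$. Hence $\partial_q(\hat f_q+m_q)(\xi)=O(\xi^{-4})$. Integrate over $2\le q\le p$, using $m_2=0$ and $\hat f_2(\xi)=\sqrt\pi e^{-\xi^2/4}$. ∎

Let $\delta$ be small and put $L=\sqrt{\log(1/\delta)}$. On $[3L,5L]$ we have $e^{-\xi^2/4}\le\delta^{9/4}$ and $\xi^{-\delta}\ge1/2$. So Lemma 3 gives $\hat f_p\le-c\delta L^{-3}$ there. Now (18) with $\lambda=4L$ proves the lower bound in (10).

For the upper bound, note that $|\hat f_p-\hat f_2|\le\int|f_p-f_2|=O(\delta)$. Therefore $\hat f_p\ge\sqrt\pi\delta^{1/4}-O(\delta)>0$ on $[-L,L]$. Outside this interval, Lemma 3 gives $\hat f_p(\xi)\ge-C\delta|\xi|^{-3}$.

For any i.i.d. $U,V$ and any real $y$, the usual Fejér kernel estimate gives
$$\begin{aligned}w(1)\int_y^{y+1}|\varphi|^2&\le\int w(\xi-y)|\varphi(\xi)|^2d\xi\\&=\mathbb E\big[(1-|U-V|)_+\cos(y(U-V))\big]\le e\cdot\mathbb Ef_p(U-V).\end{aligned}$$
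By (13), it follows that
$$\frac{\mathbb Ef_p(U+V)}{\mathbb Ef_p(U-V)}-1\le C'\delta\sum_{k\ge0}(L+k)^{-3}=O(\delta L^{-2}).$$
This proves (10).

### 4.2 Large exponents

Since $f_p$ is bounded and continuous, it suffices to take generic laws in (4). We apply Lemma 2 and condition on $(A,B,M,D)$. Put $g=M-B\ge0$ and
$$\Delta(x)=(g+x)^p-g^p,\qquad\sigma=\Delta(B-A)+\Delta(B+A).$$
Convexity gives $\sigma\ge2\Delta(B)$ and
$$\Delta(2B)\le(2g+2B)^p-(2g)^p=2^p\Delta(B)\le2^{p-1}\sigma.$$
Since $e^{-x}+e^{-y}\le1+e^{-x-y}$ for $x,y\ge0$, we obtain
$$\frac{f_p(M-A+D)+f_p(M+A+D)}{f_p(M-B)+f_p(M+B)}\le\frac{1+e^{-\sigma}}{1+e^{-2^{p-1}\sigma}}.$$
So $\kappa_p$ is at most the supremum of the right side over $\sigma\ge0$.

For large $p$, let $\sigma_0=2^{1-p}(p\log2-2\log p)$. The right side is at most $1+e^{-\sigma_0}$ when $\sigma\ge\sigma_0$, and at most $2/(1+p^22^{-p})$ when $\sigma\le\sigma_0$. Hence $\kappa_p\le2-(2\log2+o(1))p2^{-p}$.

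For the matching example, take $K,K'$ as in (17) with $d=1$. Let $U=\ell(K-\frac14)$ and $V=\ell(K'-\frac14)$, where $\ell^p=p\log2$. Letting $n\to\infty$, we get
$$\kappa_p\ge\frac{\sum_{k\in\mathbb Z}f_p(\ell(k-\frac12))}{\sum_{k\in\mathbb Z}f_p(\ell k)}\ge\frac{2\exp(-p2^{-p}\log2)}{1+2/(2^p-1)}=2-(2\log2)p2^{-p}+O(2^{-p}).$$
This proves (11). ∎

## 5 Proof of Theorem 4

For $r\ge1$ the constants are unbounded by (7). For $r<1$ we need the following lemma.

**Lemma 4.** *For $1<p\le2$ and $0<\theta<1$, there are $m\ge1$ and an even continuous function $\psi$ with $\hat\psi\ge0$ such that*
$$(1-|x|^p)_+^m\le\psi(x)\le(1-\theta|x|^p)_+^m.$$

*Proof.* For $p<2$, Kuttner (1944) proved that $(1-|x|^p)_+^m$ itself has a nonnegative Fourier transform when $m$ is large enough.

Let $p=2$ and $G_m(x)=(1-x^2/m)_+^m$. By dominated convergence, $G_m$ and its first four derivatives converge in $L^1$ to $e^{-x^2}$ and its derivatives. Hence $\hat G_m(\xi)\ge-o(1)(1+\xi^2)^{-2}$ as $m\to\infty$, uniformly in $\xi$.

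Let $\chi$ be the self-convolution of a smooth, even, nonnegative function supported in $[-\frac12,\frac12]$, normalized by $\chi(0)=1$. Put $\omega(x)=\chi(x)(1+|x|)e^{-|x|}$. Then $\omega(x)=1+O(x^2)$, and $\omega$ vanishes outside $[-1,1]$. Its transform is the convolution of $4(1+\xi^2)^{-2}$ with the probability density $\hat\chi/2\pi$, so $\hat\omega(\xi)\ge c(1+\xi^2)^{-2}$.

Consequently there are positive numbers $\gamma_m\to0$ such that
$$H_m=\frac{G_m+\gamma_m\omega}{1+\gamma_m}$$
has a nonnegative transform. For $m\ge2$ we have $\max(\frac14,1-x^2)\le G_m(x)\le1$ on $[-1,1]$. Therefore $|H_m(x)-G_m(x)|\le C\gamma_m\min(1,x^2)\,G_m(x)$ for all $x$, with $C$ independent of $m$.

Define $\eta\in(0,1)$ by $(1-\eta)/(1+\eta)=\theta$. For large $m$,
$$G_m(\sqrt{1+\eta}\,x)\le e^{-\eta x^2}G_m(x)\le H_m(x)\le e^{\eta x^2}G_m(x)\le G_m(\sqrt{1-\eta}\,x).$$
The outer inequalities hold because $G_m(\sqrt{y+z})\le e^{-z}G_m(\sqrt y)$ for $y,z\ge0$. We take $\psi(x)=H_m\big(x\sqrt{m/(1+\eta)}\big)$. ∎

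Fix $\theta$ with $r^p<\theta<1$, and take $m,\psi$ from Lemma 4. Since $\psi$ is continuous with compact support and $\hat\psi\ge0$, its transform is integrable. Apply (13) to $\psi(u^{-1/p}\,\cdot)$ for $u>0$. For all i.i.d. real $U,V$, we get
$$\mathbb E(u-|U+V|^p)_+^m\le\mathbb E(u-\theta|U-V|^p)_+^m.$$
This also holds trivially for $u\le0$. By independence, we may apply it to one coordinate at a time, conditioning on the others. Thus
$$\mathbb E\big(\theta a^p-\|X+Y\|_p^p\big)_+^m\le\mathbb E\big(\theta a^p-\theta\|X-Y\|_p^p\big)_+^m.$$
The left side is at least $(\theta-r^p)^ma^{pm}\,\mathbb P(\|X+Y\|_p\le ra)$. The right side is at most $\theta^ma^{pm}\,\mathbb P(\|X-Y\|_p\le a)$. Hence $C_+(d,p,r)\le(1-r^p/\theta)^{-m}$ for every $d$. ∎
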